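# Maximal $L^p$-Regularity for Sectorial Monotone Operators and Extragradient Methods with Nonsummable Errors in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We prove that a nonlinear maximal monotone operator $M$ in a real Hilbert space has maximal $L^p$-regularity for every $1<p<\infty$, provided its linearizations have numerical range in a sector of half-angle less than $\pi/2$. This class contains all subdifferentials of proper lower semicontinuous convex functions, as well as many operators without a potential. The sector condition is also necessary if the constant is to be independent of the choice of an equivalent inner product. For solvable problems satisfying this condition, we deduce that the residuals of the extragradient method, and of hybrid projection and resolvent methods with constant parameters, are bounded in $\ell^p$ in terms of the initial distance and the $\ell^p$ norm of the errors.

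## 1. Introduction

Let $H$ be a real Hilbert space, and let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. For a monotone, $L$-Lipschitz mapping $A:C\to H$, the variational inequality problem (VIP) asks for $z\in C$ with $0\in Az+N_Cz$. Its solution set is denoted by $\mathrm{VI}(C,A)$. Convex minimization is the case $A=\nabla\varphi$.

With errors $e_n,e_n'\in H$, Korpelevich's extragradient method [1] reads
$$t_n=P_C\big(x_n-\lambda_n(Ax_n+e_n)\big),\qquad x_{n+1}=P_C\big(x_n-\lambda_n(At_n+e_n')\big).\tag{1}$$
Tikhonov regularization corresponds to $e_n=\alpha_nx_n$ and $e_n'=\alpha_nt_n$. Building on work of Xu [2], Ceng and Ho [3] combined this regularized step with steps for equilibrium, variational inequality and fixed point problems. Their weak convergence theorem assumes $\sum\alpha_n<\infty$, so that the regularization is a summable error.

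Summability is the usual hypothesis for inexact methods [4, 5], because errors may accumulate. For the Krasnosel'skii–Mann iteration with errors $O(n^{-s})$, where $1/2<s<1$, Bravo et al. [6] obtained residuals $O(n^{1/2-s})$ under a boundedness hypothesis. One would like to know for which problems the residuals are no larger than the errors.

The continuous model of this question is
$$u'+Mu\ni g_0+f,\qquad u(0)=x_0,\tag{2}$$
where $M$ is maximal monotone and $g_0\in Mx_0$. We say that $M$ has *maximal $L^p$-regularity with constant $K$* if, for all such $(x_0,g_0)$, all $T>0$ and all $f\in L^p(0,T;H)$, the solution is absolutely continuous and
$$\|u'\|_{L^p(0,T;H)}\le K\|f\|_{L^p(0,T;H)}.\tag{3}$$
Two cases are classical.

**Theorem DS** (de Simon [7]). *If $M$ is linear and $-M$ generates a bounded analytic semigroup on $H$, then (3) holds for every $1<p<\infty$.*

**Theorem B** (Brézis [8, Chapter III]). *If $M=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous, then (3) holds for $p=2$ with $K=1$.*

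Blunck [9] developed the discrete form of the linear theory, and products of orthogonal projections fall within its scope [10, 11]. Extensions of Theorem B in the $L^2$ setting include evolution inequalities with a nonsymmetric linear part [12] and perturbed gradient systems [13].

Theorem DS depends on superposition, and Theorem B on a potential. We use neither, and assume instead the following condition. Recall that a Lipschitz map from an open subset of $\mathbf R^2$ to a Hilbert space is differentiable almost everywhere. Subscripts on such maps denote partial derivatives.

*Definition 1.* Let $0\le\theta<\pi/2$. A monotone operator is *$\theta$-sectorial* if every locally Lipschitz map $(X,G)$ from an open subset of $\mathbf R^2$ into its graph satisfies, almost everywhere,
$$|\langle G_1,X_2\rangle-\langle G_2,X_1\rangle|\le\tan\theta\,\big(\langle G_1,X_1\rangle+\langle G_2,X_2\rangle\big).\tag{4}$$
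It is *sectorial* if this holds for some such $\theta$.

In the complexification of $H$, (4) says that $\langle G_1+iG_2,X_1+iX_2\rangle$ lies in the sector $\Sigma_\theta=\{re^{i\alpha}:r\ge0,\ |\alpha|\le\theta\}$. For a smooth mapping it is a condition on the numerical range of the derivative. Conditions on the spectrum of the derivative were used for local rates in [14]. Definition 1 includes the $m$-cyclically monotone ($m\ge3$) and angle-bounded operators studied by Asplund [15], Brézis and Browder [16], and Baillon and Haddad [17].

In this paper we prove (3) for every sectorial maximal monotone operator and every $1<p<\infty$ (Theorem 9). For $p\ne2$ we know of no earlier proof even for general subdifferentials. We then show that sectoriality is equivalent to (3) holding uniformly over equivalent inner products (Theorem 12). Finally, we prove the corresponding $\ell^p$ estimates for (1) and for hybrid iterations (Theorems 14 and 15).

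Several ideas in the proofs are borrowed. Testing a nonsymmetric parabolic equation with a Hilbert transform in time is due to Kaplan [18]. Our nonlinear version uses a harmonic extension, as in Douglas's comparison of area and energy [19]. The range $p<2$ uses an analogue of the Calderón–Zygmund decomposition, in which a feedback force replaces subtraction. The range $p>2$ uses a self-improvement argument in the spirit of Gehring [20].

## 2. Preliminaries

A mapping $A$ is *$\beta$-inverse strongly monotone* ($\beta$-ism), where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$. An operator is *$m$-cyclically monotone* if $\sum_{j=1}^m\langle g_j,x_j-x_{j+1}\rangle\ge0$ for all graph points $(x_j,g_j)$, where $x_{m+1}=x_1$. A monotone operator is *angle-bounded* with constant $\sigma$ if any three graph points satisfy
$$\langle g_1-g_3,x_3-x_2\rangle\le\sigma\langle g_1-g_2,x_1-x_2\rangle.$$

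Translating the graph, or multiplying either variable by a positive number, preserves $\theta$-sectoriality.

**Proposition 2.** *The following hold.*

(i) *A Lipschitz, Gâteaux differentiable $A:H\to H$ is $\theta$-sectorial if every $A'(x)$ has numerical range in $\Sigma_\theta$.*

(ii) *An $m$-cyclically monotone operator, $m\ge3$, is $(\pi/m)$-sectorial. Subdifferentials, including $N_C$, are $0$-sectorial.*

(iii) *Angle-bounded operators are sectorial.*

(iv) *If $A$ and $B$ are $\theta$-sectorial and $A$ is single-valued and Lipschitz, then $A+B$ is $\theta$-sectorial.*

(v) *If $M$ is $\theta$-sectorial and $\varepsilon>0$, then the Yosida approximation $M_\varepsilon$, with graph $\{(x+\varepsilon g,g):g\in Mx\}$, is $\varepsilon$-ism and $\theta$-sectorial.*

*Proof.* Part (i) follows from the ch rule $G_j=A'(X)X_j$, and monotonicity follows by integrating along segments.

For (ii) and (iii), fix a point of differentiability of $(X,G)$ and put $b_{ij}=\langle G_i,X_j\rangle$. Apply $m$-cyclic monotonicity to the images of a shrinking regular $m$-gon about this point, in both orientations. In the limit,
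$$\sin(2\pi/m)\,|b_{12}-b_{21}|\le(1-\cos(2\pi/m))(b_{11}+b_{22}),$$
which proves (ii). Shrinking right triangles in the angle-bounded case give $|b_{12}|\le b_{11}+\sigma b_{22}$ and $|b_{21}|\le b_{22}+\sigma b_{11}$. This proves (iii).

For (iv), add the inequalities (4) for $(X,AX)$ and $(X,G-AX)$. For (v), replacing $X$ by $X+\varepsilon G$ preserves the left side of (4) and does not decrease the right side. The ism property is immediate from monotonicity. □

*Definition 3.* A mapping $T$ from a subset of $H$ to $H$ is *sectorially averaged* if $I-T$ is sectorial and $\beta$-ism for some $\beta>1/2$.

Such mappings are nonexpansive.

**Proposition 4.** *A well-defined composition of finitely many sectorially averaged mappings is sectorially averaged.*

*Proof.* It suffices to treat $T_2T_1$, with common constants $\beta,\theta$. Let $x$, $g$ and $h$ be the increments of $I$, $I-T_1$ and $(I-T_2)T_1$ between two points. Then
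$$\langle g+h,x\rangle=\langle g,x\rangle+\langle h,x-g\rangle+\langle h,g\rangle.\tag{5}$$
The right side is at least
$$\beta(\|g\|^2+\|h\|^2)+\langle h,g\rangle\ge(\beta/2+1/4)\|g+h\|^2,$$
which gives the ism property.

Now let $x,g,h$ be the complex derivatives $\partial_1+i\partial_2$ of the same three maps along a Lipschitz map $X$. The first two terms on the right of (5) lie in $\Sigma_\theta$. The sum $s$ of their real parts is at least $\beta(\|g\|^2+\|h\|^2)$, so $|\langle h,g\rangle|\le s/(2\beta)$. Thus (5) has real part at least $(1-1/(2\beta))s$, and its imaginary part has modulus at most $(\tan\theta+1)s$. □

A *strong solution* of $u'+Mu\ni f$ is an absolutely continuous function satisfying the inclusion almost everywhere. *Weak solutions* are understood in the sense of Bénilan and Brézis.

**Lemma 5** (see [8, Chapter III]). *Let $M$ be maximal monotone, $x\in\overline{\operatorname{dom}M}$ and $f\in L^1(0,T;H)$. The problem $u'+Mu\ni f$, $u(0)=x$, has a unique weak solution. It is the uniform limit of the solutions with $M_\varepsilon$ in place of $M$, and it is strong if it is absolutely continuous. Weak solutions $u,v$ with forcing terms $f,h$ satisfy*
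$$\|u(t)-v(t)\|\le\|u(0)-v(0)\|+\int_0^t\|f-h\|.\tag{6}$$

**Lemma 6** (F. Riesz [21]). *For $0\le\psi\in L^1(\mathbf R)\cap L^\infty(\mathbf R)$, put $\psi^*(t)=\sup_{h>0}h^{-1}\int_t^{t+h}\psi$. Then $\psi\le\psi^*$ almost everywhere, and*
$$\tau\,|\{\psi^*>\tau\}|=\int_{\{\psi^*>\tau\}}\psi\qquad(\tau>0).$$
*Consequently, for $1<q<\infty$,*
$$\int\psi\,(\psi^*)^{q-1}=\Big(1-\frac1q\Big)\int(\psi^*)^q,\qquad\|\psi^*\|_q\le\frac q{q-1}\|\psi\|_q.\tag{7}$$

**Lemma 7.** *Let $1<p<\infty$, and let nonnegative numbers satisfy $(a_{n+1}^2+d_n^2)^{1/2}\le a_n+\epsilon_n$ for $0\le n<N$. For each $\eta>0$ there is $K$, depending only on $p$ and $\eta$, such that*
$$\|d\|_p\le\eta\|a\|_p+K(a_0+\|\epsilon\|_p).$$

*Proof.* Put
$$b_n=(a_{n+1}^2+d_n^2)^{1/2},\qquad\alpha=\|(a_1,\dots,a_N)\|_p,\qquad E=a_0+\|\epsilon\|_p.$$
Then $\|b\|_p\le\alpha+E$. Let $J$ be the set of indices with $d_n>\eta a_{n+1}/2$. For $n\in J$ we have $b_n^p-a_{n+1}^p\ge cd_n^p$, where $c=1-(1+\eta^2/4)^{-p/2}$. Hence
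$$c\sum_{n\in J}d_n^p\le(\alpha+E)^p-\alpha^p\le pE(\alpha+E)^{p-1}.$$
By Young's inequality, the norm of $d$ over $J$ is at most $\eta\alpha/2+KE$. Over the remaining indices it is at most $\eta\alpha/2$. □

The next lemma replaces the chain rule for a potential. For $0<\theta<\pi/2$ and $\delta>0$, let $\Lambda_\delta$ be the Fourier multiplier on $L^2(\mathbf R;H)$ with symbol $\kappa(\delta\xi)$, where $d/dt$ has symbol $i\xi$ and
$$\kappa(s)=\frac{\tanh s}{\cos\theta\tanh s+i\sin\theta}.$$
Directly from this formula,
$$\operatorname{Re}\kappa=\cos\theta\,|\kappa|^2,\qquad|\tanh s|\le|\kappa(s)|\le\min\{1,|s|/\sin\theta\}.\tag{8}$$

**Lemma 8.** *Let $0<\theta<\pi/2$, and let $A:H\to H$ be Lipschitz and $\theta$-sectorial. Let $u:\mathbf R\to H$ be bounded and locally absolutely continuous, with $u',Au\in L^2$. Then*
$$\int_{\mathbf R}\langle Au,\Lambda_\delta u'\rangle\,dt\ge0\qquad(\delta>0).$$

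*Proof.* For $0\le y\le\delta$, put
$$a(\xi,y)=\frac{\sin(\theta-i\xi(\delta-y))}{\sin(\theta-i\xi\delta)},\qquad b(\xi,y)=\frac{\cos(\theta-i\xi(\delta-y))}{\sin(\theta-i\xi\delta)}.$$
Since $|\sin(\theta-is)|^2=\sin^2\theta+\sinh^2s$, both symbols are $O(e^{-|\xi|y})$.

Let $Q_y$ have symbol $(a-1)/(i\xi)$. This symbol is $O((1+|\xi|)^{-1})$ uniformly in $y$, and it tends to zero as $y\to0$. Replacing $\xi$ by $-\xi$ conjugates it, so $Q_y$ preserves $H$-valued functions. Therefore
$$X(\cdot,y)=u+Q_yu'$$
is bounded on the strip, and $X(\cdot,y)-u\to0$ in $L^2$ as $y\to0$.

The derivatives $X_t$ and $X_y$ are obtained from $u'$ by the multipliers $a$ and $b$. Since $i\xi a+\partial_yb=0$, the function $X$ is smooth and harmonic for $0<y\le\delta$. Set
$$G=AX,\qquad V=\sin\theta\,X_t+\cos\theta\,X_y,\qquad W=\cos\theta\,X_t-\sin\theta\,X_y.$$
Harmonicity gives $V_t=W_y$. By (4), almost everywhere,
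$$\begin{aligned}\partial_t\langle G,V\rangle-\partial_y\langle G,W\rangle={}&\sin\theta\,(\langle G_t,X_t\rangle+\langle G_y,X_y\rangle)\\&+\cos\theta\,(\langle G_t,X_y\rangle-\langle G_y,X_t\rangle)\ge0.\end{aligned}\tag{9}$$

The function $W$ is obtained from $u'$ by the multiplier
$$\frac{\sin(-i\xi(\delta-y))}{\sin(\theta-i\xi\delta)}.$$
This vanishes at $y=\delta$ and equals $\kappa(\delta\xi)$ at $y=0$.

Integrate (9) over $[-R,R]\times[y,\delta]$. As $G$ is bounded and $V$ is square integrable on the strip, the lateral boundary terms vanish along a sequence $R\to\infty$. Thus
$$\int_{\mathbf R}\langle G(t,y),W(t,y)\rangle\,dt\ge0.$$
As $y\to0$, we have $G(\cdot,y)\to Au$ and $W(\cdot,y)\to\Lambda_\delta u'$ in $L^2$. □

## 3. Maximal Regularity Theorem

**Theorem 9.** *Let $M$ be a $\theta$-sectorial maximal monotone operator in a real Hilbert space, where $0\le\theta<\pi/2$.*

(a) *For every $1<p<\infty$, $M$ has maximal $L^p$-regularity with a constant depending only on $p$ and $\theta$. For $p=2$ one may take $K=\sec\theta$.*

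(b) *If $g_0\in Mx_0$ and $x\in\overline{\operatorname{dom}M}$, then the solution of $u'+Mu\ni g_0$, $u(0)=x$, is locally Lipschitz on $(0,\infty)$. With $K=1+\sec^2\theta$, it satisfies*
$$\|u'(t)\|\le K\|x-x_0\|/t\quad\text{for almost every }t>0.\tag{10}$$

*Proof.* By translation we may assume that $x_0=g_0=0$. We may also assume that $\theta>0$; the stated constants for $\theta=0$ follow by letting $\theta\downarrow0$.

In Steps 1–5, $A:H\to H$ is $\theta$-sectorial and $\beta$-ism for some $\beta>0$, with $A0=0$. The function $f$ is bounded, measurable and compactly supported, and $u$ is the solution of $u'+Au=f$ on $\mathbf R$ that vanishes near $-\infty$. Pairing the equation with $u$ gives
$$\|u\|_\infty\le\|f\|_1,\qquad\beta\|Au\|_2^2\le\|f\|_1^2.$$
Thus $u'$ and $Au$ belong to $L^2\cap L^\infty$. None of the estimates below depends on $\beta$.

*Step 1.* We prove the estimate for $p=2$.

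Substituting $Au=f-u'$ in Lemma 8 and using (8), we obtain
$$\cos\theta\,\|\Lambda_\delta u'\|_2^2\le\int\langle f,\Lambda_\delta u'\rangle.\tag{11}$$
Hence $\|\Lambda_\delta u'\|_2\le\sec\theta\,\|f\|_2$. Letting $\delta\to\infty$ gives
$$\|u'\|_2\le\sec\theta\,\|f\|_2.\tag{12}$$

*Step 2.* We prove a weak type estimate and the case $1<p<2$.

Fix $\tau>0$. We construct a second trajectory which follows $u$ using a force of size at most $\tau$. Let $d$ vanish near $-\infty$ and solve
$$d'+\tilde f=f-Au+A(u-d),\qquad\tilde f\in\tau\,\partial\|\cdot\|(d).$$
The right side is Lipschitz in $d$. Picard iteration and (6) therefore give a weak solution, which is strong by Theorem B. The function $\tilde u=u-d$ satisfies
$$\tilde u'+A\tilde u=\tilde f,\qquad\|\tilde f\|\le\tau.$$

On the open set $E=\{d\ne0\}$, monotonicity of $A$ gives $\|d\|'\le\|f\|-\tau$. Integrating over each component shows that $E$ is bounded and that
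$$\tau|E|\le\int_E\|f\|,\qquad\text{whence}\qquad\tau|E|\le2\int_{\{\|f\|>\tau/2\}}\|f\|.\tag{13}$$
Almost everywhere outside $E$ we have $d'=0$, and so $\tilde u'=u'$, $\tilde f=f$ and $\|f\|\le\tau$.

Apply (12) to $\tilde u$. By Chebyshev's inequality,
$$|\{\|u'\|>\tau\}|\le(1+\sec^2\theta)|E|+\frac{\sec^2\theta}{\tau^2}\int_{\mathbf R\setminus E}\|f\|^2.\tag{14}$$
Together with the first inequality in (13), this yields
$$\tau\,|\{\|u'\|>\tau\}|\le(1+\sec^2\theta)\|f\|_1.\tag{15}$$

For $1<p<2$, use instead the second inequality in (13), and enlarge the last domain of integration in (14) to $\{\|f\|\le\tau\}$. Multiplying by $p\tau^{p-1}$ and integrating in $\tau$, we get
$$\|u'\|_p^p\le p\left(\frac{2^p(1+\sec^2\theta)}{p-1}+\frac{\sec^2\theta}{2-p}\right)\|f\|_p^p.$$

*Step 3.* We show that for every $\eta>0$ there is $K_\eta$, depending only on $\eta$ and $\theta$, such that
$$\frac1h\int_t^{t+h}\|Au\|^2\le(1+\eta)\|Au(t)\|^2+\frac{K_\eta}h\int_t^{t+h}\|f\|^2\tag{16}$$
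for all $t\in\mathbf R$ and $h>0$. It is essential that the first coefficient can be arbitrarily close to $1$.

Replacing $u$ by $u(t+h\,\cdot)/h$ and $A$ by $A(h\,\cdot)$, we may take $t=0$ and $h=1$. Put
$$g=Au(0),\qquad a=\|g\|,\qquad b=\|f\|_{L^2(0,1)},\qquad F=(f-g)\mathbf 1_{[0,1]}.$$
Let $v$ vanish for negative times and solve $v'+\tilde Av=F$, where $\tilde A=A(\cdot+u(0))-g$. Then $v=u-u(0)$ on $[0,1]$, and Step 1 applies to $v$.

By (8) and Plancherel's theorem,
$$\|\Lambda_\delta^*\mathbf 1_{[0,1]}\|_2^2\le\frac1{2\pi}\int\min\Big\{1,\frac{\delta^2\xi^2}{\sin^2\theta}\Big\}\frac4{\xi^2}\,d\xi=\frac{8\delta}{\pi\sin\theta}.$$
Therefore (11) and (12) give, with $c$ depending only on $\theta$,
$$\|\Lambda_\delta v'\|_2^2\le\sec\theta\,\|\Lambda_\delta^*F\|_2\|v'\|_2\le c\,(b+\sqrt\delta\,a)(a+b).$$

Let $D_\delta v(s)=(v(s)-v(s-\delta))/\delta$. Since
$$\Big|1-\frac{1-e^{-is}}{is}\Big|\le\min\{2,|s|/2\}\le3|\tanh s|,$$
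we have $\|v'-D_\delta v\|_2\le3\|\Lambda_\delta v'\|_2$.

On the other hand, (6) applied to $v$ and its translate gives, for $s\le1$,
$$\|D_\delta v(s)\|\le\frac1\delta\int_{-\infty}^s\|F(r)-F(r-\delta)\|\,dr\le a+\frac{2b}\delta.$$
As $Au=f-v'$ on $[0,1]$, it follows that
$$\|Au\|_{L^2(0,1)}\le a+b+\frac{2b}\delta+3\sqrt{c\,(b+\sqrt\delta\,a)(a+b)}.$$
Choosing $\delta$ small in terms of $\eta$ and $\theta$, and applying Young's inequality, proves (16).

*Step 4.* We prove the estimate for $p>2$.

Put $q=p/2$, $\psi=\|Au\|^2$ and $\chi=\|f\|^2$. By (16),
$$\psi^*\le(1+\eta)\psi+K_\eta\chi^*.$$
Multiply by $(\psi^*)^{q-1}$ and integrate. By (7) and Hölder's inequality,
$$\|\psi^*\|_q^q\le(1+\eta)\Big(1-\frac1q\Big)\|\psi^*\|_q^q+K_\eta\|\chi^*\|_q\|\psi^*\|_q^{q-1}.$$
All the norms are finite. Taking $\eta=1/q$, we conclude that
$$\|Au\|_p^2\le\|\psi^*\|_q\le\frac{q^3K_{1/q}}{q-1}\|f\|_p^2.$$
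The bound for $u'=f-Au$ follows.

*Step 5.* We prove (10) for $A$.

Let $u$ move linearly from $0$ to $x$ during $[-h,0]$, and afterwards solve $u'+Au=0$. The corresponding force satisfies $\|f\|_1\le(1+h/\beta)\|x\|$. By (6), $\|u'\|$ is nonincreasing on $(0,\infty)$. Thus (15) gives
$$t\|u'(t)\|\le(1+\sec^2\theta)\|f\|_1.$$
Now let $h\to0$.

*Step 6.* We pass to the operator $M$.

By Proposition 2(v), Steps 1–5 apply to $A=M_\varepsilon$ with constants independent of $\varepsilon$. By Lemma 5 the solutions converge uniformly on bounded intervals. The Lipschitz bounds on $[t,\infty)$ pass to the limit, which proves (b).

Since $L^p(0,T;H)$ is reflexive, the bounds on the derivatives also pass to the limit. This proves (a) for bounded $f$. For general $f$, approximate in $L^p$ and use (6) and reflexivity once more. □

**Corollary 10.** *Let $M$ be a maximal monotone operator which is a subdifferential, is $m$-cyclically monotone for some $m\ge3$, or is angle-bounded. Let $1<p<\infty$, $T<\infty$ and $f\in L^p(0,T;H)$. Then the solution of $u'+Mu\ni f$ with $u(0)\in\operatorname{dom}M$ belongs to $W^{1,p}(0,T;H)$.*

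*Proof.* Combine Proposition 2 with Theorem 9(a), applied to $f-g_0$ for some $g_0\in Mu(0)$. □

*Remark 11.* We compare Theorem 9 with the earlier theory.

(i) It extends the estimate of Theorem B from $p=2$ to all $1<p<\infty$, and from subdifferentials to sectorial operators. For linear operators with numerical range in a sector of half-angle less than $\pi/2$, it recovers Theorem DS.

(ii) The map $f\mapsto u'$ need not be Lipschitz on $L^p$ for any $p>1$, so the usual interpolation arguments are not available. For example, take $H=\mathbf R$, $M=N_{(-\infty,1]}$ and $x_0=g_0=0$. On $[0,2]$, the forces $1$ and $1+\varepsilon$ give velocities differing by $1$ on an interval of length $\varepsilon/(1+\varepsilon)$.

(iii) Part (b) is a by-product used in the next section. For subdifferentials it is Brézis's smoothing effect [8], and we claim no priority for it within the classes of [15–17].

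## 4. Characterization Theorem

Let $P$ be bounded, self-adjoint, positive and boundedly invertible, and let $H_P$ be $H$ with inner product $\langle Px,y\rangle$. The preconditioned operator $P^{-1}M$ has the same pairings in $H_P$ as $M$ has in $H$. Hence it inherits both maximal monotonicity and $\theta$-sectoriality.

We call an estimate *invariant* for $M$ if it holds for every $P^{-1}M$ in $H_P$, with one constant. Theorem B is invariant, because preconditioning a subdifferential gives another subdifferential.

**Theorem 12.** *For a maximal monotone operator $M$ in a real Hilbert space, the following are equivalent:*

(i) *$M$ is sectorial;*

(ii) *$M$ has invariant maximal $L^p$-regularity for every $1<p<\infty$;*

(iii) *$M$ has invariant maximal $L^p$-regularity for some $1<p<\infty$;*

(iv) *$M$ satisfies an invariant smoothing estimate (10).*

*Moreover, $M$ is $\theta$-sectorial if and only if it has invariant maximal $L^2$-regularity with constant $\sec\theta$.*

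*Proof.* Theorem 9 gives all the implications starting from sectoriality, and (ii) implies (iii). Suppose that $M$ is not $\theta$-sectorial, and that one of the invariant estimates holds with constant $K$. We bound $K$ from below.

*Step 1.* We choose an inner product in which a linearization has an invariant plane.

There is a map $(X,G)$ into the graph for which (4) fails at a point of differentiability. Translate this point and its image to the origin. Let $\mathbf X,\mathbf G:\mathbf R^2\to H$ be the derivatives there, and write
$$B=\mathbf X^*\mathbf G=S+kJ,$$
where $S$ is symmetric and $J$ is rotation by $\pi/2$. Monotonicity gives $S\ge0$. The failure of (4) gives $|k|>\tan\theta\sqrt{\det S}$.

A linear change of parameters of determinant one preserves $k$ and can bring $\sigma=\|S\|$ arbitrarily close to $\sqrt{\det S}$. We may therefore assume that
$$|k|>\sigma\tan\theta.\tag{17}$$

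As $\det B=\det S+k^2>0$, we can put $Y=\mathbf GB^{-1}$, so that $Y^*\mathbf X=I$. Let $Q$ be the orthogonal projection onto $(\operatorname{ran}\mathbf X)^\perp$, and set $P=YY^*+Q$. The identity
$$x=\mathbf X(Y^*x-Y^*Qx)+Qx$$
shows that $P$ is bounded below. Also $P\mathbf X=Y$. Hence $\mathbf X$ is an isometry into $H_P$, and $P^{-1}\mathbf G=\mathbf XB$.

*Step 2.* We show that the assumed estimate passes to the planar equation $s'+Bs=\phi$.

Let $s:[0,T]\to\mathbf R^2$ be smooth, with $s(0)=0$ in the case of (3) and $\phi=0$ in the case of (10). We work in $H_P$.

The operator $M^\varepsilon=\varepsilon^{-1}P^{-1}M(\varepsilon\,\cdot)$ satisfies the assumed estimate with the same constant. Its graph contains the points
$$\varepsilon^{-1}\big(X(\varepsilon s),P^{-1}G(\varepsilon s)\big)=(\mathbf Xs,\mathbf XBs)+o(1),\tag{18}$$
where $o(1)$ is uniform on $[0,T]$ as $\varepsilon\to0$.

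Let $w$ solve $w'+M^\varepsilon w\ni\mathbf X\phi$ with $w(0)=X(\varepsilon s(0))/\varepsilon$. Then $w'$ is bounded in $L^1$ as $\varepsilon\to0$. In the first case this follows from (3). In the second it follows from (6), because $M^\varepsilon w(0)$ contains a vector of bounded norm. In particular $w$ is uniformly bounded.

Put $h=\mathbf X\phi-w'\in M^\varepsilon w$. Monotonicity against the points (18) gives
$$\frac12\frac d{dt}\|w-\mathbf Xs\|^2=-\langle h-\mathbf XBs,w-\mathbf Xs\rangle\le o(1)(1+\|h\|).$$
Thus $w\to\mathbf Xs$ uniformly. By lower semicontinuity, $\|s'\|_p\le K\|\phi\|_p$ in the first case, and $t|s'(t)|\le K|s(0)|$ in the second.

*Step 3.* We estimate $K$.

In the first case take $s(t)=e^{\omega tJ}s_1$ for $t\ge1$, with $|s_1|=1$, and let $T\to\infty$. For $t\ge1$,
$$|s'|=|\omega|,\qquad\phi=Ss+(k+\omega)Js.$$
The choice $\omega=-k$ gives $K\sigma\ge|k|$. Hence $\sigma>0$, and $K>\tan\theta$ by (17).

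For $p=2$, the function $\langle Ss,Js\rangle$ has mean zero when $\omega\ne0$. Therefore
$$K^2\ge\sup_{\omega\neq0}\frac{\omega^2}{\sigma^2+(k+\omega)^2}=1+\frac{k^2}{\sigma^2}>\sec^2\theta.$$
This proves the last assertion of the theorem.

In the second case, if $|k|>\sigma$, then $|s'(t)|\ge(|k|-\sigma)e^{-\sigma t}|s(0)|$. This forces $\sigma>0$, and the choice $t=1/\sigma$ gives $K>(\tan\theta-1)/e$.

If $M$ is not sectorial, we can let $\theta\uparrow\pi/2$ in these bounds. Thus neither (iii) nor (iv) can hold. □

## 5. Stability Theorems

In this section we transfer Theorem 9 to iterative algorithms. The iterates are not assumed to be bounded.

**Lemma 13.** *Let $M$ be maximal monotone and $\theta$-sectorial, with $0\in Mz$. Let $1<p<\infty$, $0<c\le\lambda_n\le d$, and $g_n\in Mx_n$ for $0\le n\le N$. For $n<N$ put*
$$\rho_n=\|x_{n+1}-x_n+\lambda_ng_n\|+\|g_{n+1}-g_n\|.$$
*Then, with $K$ depending only on $p,\theta,c,d$,*
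$$\|(g_n)\|_p\le K\big(\|x_0-z\|+\|g_0\|+\|\rho\|_p\big).$$

*Proof.* Add the point $(x_{-1},g_{-1})=(z,0)$, with $\lambda_{-1}=c$. Then $\rho_{-1}=\|x_0-z\|+\|g_0\|$, and we include this term in $\rho$.

Put $A=M_1$ and $w_n=x_n+g_n$, so that $Aw_n=g_n$. Let $w(t)$ move linearly from $w_n$ to $w_{n+1}$ in time $\lambda_n$. On this segment, $\|w'+g_n\|\le\rho_n/c$. Since $A$ is $1$-ism, we also have
$$\begin{aligned}\|Aw-g_n\|^2&\le\langle Aw-g_n,w-w_n\rangle\\&\le\langle g_{n+1}-g_n,w_{n+1}-w_n\rangle\le\rho_n(\rho_n+d\|g_n\|).\end{aligned}$$
The middle inequality uses monotonicity along the segment.

Apply Theorem 9(a) to $A$, with initial point $z$ and force $w'+Aw$. Together with $\|g_N\|\le\|g_{N-1}\|+\rho_{N-1}$, this gives
$$\|(g_n)\|_p\le K'\big(\|\rho\|_p+\|\rho\|_p^{1/2}\|(g_n)\|_p^{1/2}\big).$$
Young's inequality finishes the proof. □

**Theorem 14.** *Let $A:C\to H$ be $L$-Lipschitz and $\theta$-sectorial, and let $z\in\mathrm{VI}(C,A)$. Let $\{x_n\}$ be generated by (1), with $x_0\in C$ and $\{\lambda_n\}\subset[c,d]\subset(0,1/L)$. Put*
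$$r_n=\operatorname{dist}(0,Ax_n+N_Cx_n),\qquad\epsilon_n=\|e_n\|+\|e_n'\|.$$
*Then, for every $1<p<\infty$ and $N\ge1$,*
$$\Big(\sum_{n=1}^Nr_n^p\Big)^{1/p}\le K\Big[L\|x_0-z\|+\Big(\sum_{n<N}\epsilon_n^p\Big)^{1/p}\Big],$$
*where $K$ depends only on $p,\theta,cL,dL$. In particular, this holds when $A$ is the $L$-Lipschitz gradient of a convex function having a minimizer over $C$.*

*Proof.* By scaling, assume that $L=1$. The operator $M=A+N_C$ is maximal monotone [22], and it is $\theta$-sectorial by Proposition 2. Put
$$v_n=\frac{x_n-t_n}{\lambda_n},\qquad w_n=\frac{x_n-x_{n+1}}{\lambda_n}.$$
By (1),
$$\mu_n:=v_n-Ax_n-e_n\in N_Ct_n,\qquad\nu_{n+1}:=w_n-At_n-e_n'\in N_Cx_{n+1}.$$
For $n\ge1$, let $g_n=Ax_n+\nu_n\in Mx_n$, so that $r_n\le\|g_n\|$.

We adapt the known proof that the residual of the exact method decreases [23, 24]. Each of
$$\langle\nu_n,v_n\rangle,\quad\langle\mu_n,w_n-v_n\rangle,\quad-\langle\nu_{n+1},w_n\rangle,\quad\langle Ax_n-Ax_{n+1},w_n\rangle$$
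is nonnegative. Their sum is
$$\langle g_n,v_n\rangle+\langle v_n-e_n,w_n-v_n\rangle-\langle g_{n+1},w_n\rangle.$$
Expanding in squares gives
$$\begin{aligned}\|g_{n+1}\|^2&+\|g_n-v_n\|^2+\|w_n-v_n\|^2\\&\le\|g_n\|^2+\|g_{n+1}-w_n\|^2+2\epsilon_n\|w_n-v_n\|.\end{aligned}$$
Moreover,
$$\|g_{n+1}-w_n\|=\|Ax_{n+1}-At_n-e_n'\|\le d\|w_n-v_n\|+\epsilon_n.$$

Put $D_n=\|g_n-v_n\|+\|w_n-v_n\|$. Since $d<1$, there are $c_1,c_2>0$, depending only on $d$, such that
$$\|g_{n+1}\|^2+c_1D_n^2\le\|g_n\|^2+c_2\epsilon_n^2.$$
Lemma 7 now gives, for every $\eta>0$,
$$\|D\|_p\le\eta\|(g_n)\|_p+K_\eta(\|g_1\|+\|\epsilon\|_p).$$
In Lemma 13, started at $n=1$, we have $\rho_n\le3D_n+\epsilon_n$. Choosing $\eta$ small, we obtain
$$\|(g_n)\|_p\le K(\|x_1-z\|+\|g_1\|+\|\epsilon\|_p).$$

Finally, $z=P_C(z-\lambda_0Az)$. By Lipschitz continuity, $\|t_0-z\|$ and $\|x_1-z\|$ are bounded by a constant times $\|x_0-z\|+\epsilon_0$. The same is then true of $\|g_1\|$. □

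**Theorem 15.** *Let $T:H\to H$ be sectorially averaged, with constants $\beta,\theta$, and let $z\in\operatorname{Fix}(T)$. Let $x_{n+1}=Tx_n+e_n$, and put $r_n=\|x_n-Tx_n\|$ and $\epsilon_n=\|e_n\|$. Then, for every $1<p<\infty$ and $N\ge1$,*
$$\Big(\sum_{n=0}^Nr_n^p\Big)^{1/p}\le K_p\Big[\|x_0-z\|+\Big(\sum_{n<N}\epsilon_n^p\Big)^{1/p}\Big],\tag{19}$$
*where $K_p$ depends only on $p,\beta,\theta$. Furthermore, for every $\tau>0$,*
$$\tau\,\#\{n\ge1:r_n>\tau\}\le(1+K_2^2)\Big(\|x_0-z\|+\sum_n\epsilon_n\Big).\tag{20}$$

*Proof.* The operator $M=I-T$ is maximal monotone and $2$-Lipschitz. Put $g_n=Mx_n$ and $\hat g_n=MTx_n$. The ism inequality at $x_n$ and $Tx_n$ reads
$$\|\hat g_n\|^2+(2\beta-1)\|\hat g_n-g_n\|^2\le\|g_n\|^2.$$
Since $\|g_{n+1}-\hat g_n\|\le2\epsilon_n$, it follows that
$$\big(\|g_{n+1}\|^2+(2\beta-1)\|g_{n+1}-g_n\|^2\big)^{1/2}\le\|g_n\|+2\sqrt{2\beta}\,\epsilon_n.$$
In Lemma 13 with $\lambda_n=1$, we have $\rho_n=\epsilon_n+\|g_{n+1}-g_n\|$. Also $\|g_0\|\le2\|x_0-z\|$. Lemmas 7 and 13 therefore give (19), as in the previous proof.

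For (20), let $\tilde x_0=z$ and $\tilde x_{n+1}=T\tilde x_n+\tilde e_n$. Here $\tilde e_n$ is the projection of $x_{n+1}-T\tilde x_n$ onto the closed ball of radius $\tau$ about $0$. Then
$$\|x_{n+1}-\tilde x_{n+1}\|+\|\tilde e_n\|\le\|x_n-\tilde x_n\|+\epsilon_n.$$
Hence $\sum\|\tilde e_n\|\le E:=\|x_0-z\|+\sum\epsilon_n$.

If $x_{n+1}\ne\tilde x_{n+1}$, then $\|\tilde e_n\|=\tau$, so this happens at most $E/\tau$ times. Since $\sum\|\tilde e_n\|^2\le\tau E$, estimate (19) shows that the residual of $\tilde x_n$ exceeds $\tau$ at most $K_2^2E/\tau$ times. □

For a bifunction $F:C\times C\to\mathbf R$ and a convex function $\psi:C\to\mathbf R$, the resolvent $y=T_r^{(F,\psi)}x\in C$ is defined by
$$F(y,w)+\psi(w)-\psi(y)+r^{-1}\langle w-y,y-x\rangle\ge0\qquad(w\in C).\tag{21}$$
Conditions for its existence are recalled in [3, Lemma 22].

**Corollary 16.** *Let $\varphi:H\to\mathbf R$ be convex with $L$-Lipschitz gradient, and let $0<\lambda<2/L$. Consider finite families satisfying the following conditions:*

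(i) *$A_i:C\to H$ is sectorial and $\eta_i$-ism, and $0<\lambda_i<2\eta_i$;*

(ii) *$B_k:C\to H$ is sectorial and $\mu_k$-ism, and $0<s_k<2\mu_k$;*

(iii) *$T_{s_k}^{(F_k,\psi_k)}$ is defined on all of $H$, and for some $m\ge3$ we have $\sum_{j=1}^mF_k(y_j,y_{j+1})\le0$ for all $m$-cycles in $C$.*

*Suppose that the composition*
$$T=P_C(I-\lambda\nabla\varphi)\circ\prod_iP_C(I-\lambda_iA_i)\circ\prod_kT_{s_k}^{(F_k,\psi_k)}(I-s_kB_k)\circ P_C$$
*has a fixed point. Then (19) and (20) hold for its inexact iteration, with $\epsilon_n$ the sum of the norms of the errors in the successive projection and resolvent steps. The inexact outputs of these steps are assumed to lie in $C$. No common solution is required.*

*Proof.* The gradient $\nabla\varphi$ is $0$-sectorial and $(1/L)$-ism [17]. Thus every forward step is sectorially averaged.

Summing (21) around a cycle shows that the pairs $(y,x-y)$ form an $m$-cyclically monotone graph. By Proposition 2(ii) and (v), the resolvents are sectorially averaged, and so is $P_C$.

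Now apply Proposition 4 and Theorem 15. Since all the factors are nonexpansive, the error in one sweep is at most $\epsilon_n$. □

**Corollary 17.** *Under the assumptions of Theorem 14 or Theorem 15, suppose that $\epsilon_n=O(n^{-s})$ for some $0<s\le1$. Then $r_n=O(n^{-s+\eta})$ for every $\eta>0$.*

*Proof.* Take $p>1/s$. Then $(r_n)\in\ell^p$, so for large $N$ there is an index $m\in[N/2,N)$ with $r_m=O(N^{-1/p})$. Let $g$ be the corresponding residual vector, of norm $r_m$.

Replace $A$ by $A-g$, or $T$ by $T+g$. The point $x_m$ solves the modified problem. From time $m$ onwards, the same iterates form an inexact sequence for that problem, with errors $O(N^{-1/p})$.

The constants in the theorems are unchanged. Applying them with any exponent $1<q<\infty$ gives $r_N=O(N^{1/q-1/p})$. Choose $q$ large and $p$ close to $1/s$. □

*Remark 18.* We comment on the scope of these results.

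(i) On a bounded set $C$, Theorem 14 applies to the regularized extragradient iteration whenever $(\alpha_n)\in\ell^p$ for some finite $p>1$, even with additional $\ell^p$ errors.

(ii) The estimates concern residuals, and in Corollary 16 the residual of the whole composition. With $\ell^p$ errors, every weak cluster point is a solution (respectively, a fixed point of $T$), by maximal monotonicity. The iterates themselves need not converge, as $A=0$ shows. The asymptotically strict pseudocontractive step of [3] is not treated here.

(iii) The exponent $s$ in Corollary 17 cannot be increased, since $r_{n+1}=\epsilon_n$ when $T=0$.

We close by showing that averagedness alone is insufficient.

*Example 19.* Regard complex $\ell^2$, with basis $(b_j)_{j\ge0}$, as a real Hilbert space. Put
$$\omega_j=2^{-j/2},\qquad Tb_j=\tfrac12(1+e^{i\omega_j})b_j.$$
Then $T$ is linear and firmly nonexpansive. For $s>0$, let $x_0=e_0=0$ and
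$$e_n=2^{-js}e^{in\omega_j/2}b_j\qquad(2^j\le n<2^{j+1}).$$
Thus $\|e_n\|=O(n^{-s})$.

For $0\le l\le2^j$, the $j$th coordinate of $x_{2^j+l}$ has modulus
$$2^{-js}\sum_{k<l}\cos^k(\omega_j/2)\ge\tfrac78\,l\,2^{-js}.$$
The mapping $I-T$ multiplies this modulus by $\sin(\omega_j/2)\ge\omega_j/3$. Hence
$$r_n\ge\tfrac17\,2^{j(1/2-s)}$$
throughout the second half of the $j$th block.

For any $1<p<\infty$, the choice $1/p<s<1/p+1/2$ gives errors in $\ell^p$ and residuals outside $\ell^p$. For $s<1/2$ the residuals are unbounded.
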